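# GENERIC EXISTENCE AND STABLE NONEXISTENCE OF SOLUTIONS IN A PARAMETRIC OPTIMAL CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear control system whose parameters are the initial state and an $L^p$ forcing term of full rank. The cost is coercive, separates state and control, and need not be convex in the control. We ask whether an optimal control exists for a typical parameter, and give a criterion in terms of the Hessian of the state cost on the faces of the convexified control cost. If the criterion holds, solutions exist for a residual set of parameters in three cases: convex running and terminal state costs, a nonsingular Hessian, and an analytic state cost with one input and a constant drift matrix. On that set the adjoint formula gives the Mordukhovich subdifferential of the value function exactly. If the criterion fails, then for a suitable terminal cost and linear control term there is an open set of parameters without solutions. We also construct a continuously differentiable cost for which solutions fail to exist on an open dense set.

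## 1. INTRODUCTION

Fix $1<p<\infty$. We consider the problem of minimizing

$$J=g(x(1))+\int_0^1\big[f(x(t))+h(u(t))+\langle c(t),u(t)\rangle\big]dt\tag{1}$$

over $u\in L^p([0,1],\mathbb R^m)$ and $x\in W^{1,p}([0,1],\mathbb R^n)$ subject to

$$\dot x(t)=A(t)x(t)+Bu(t)+T(t)\theta(t)\ \text{ a.e.},\qquad x(0)=\alpha.\tag{2}$$

The parameter $w=(\alpha,\theta)$ ranges over $W=\mathbb R^n\times L^p([0,1],\mathbb R^l)$. We write $V(w)$ for the optimal value and $S(w)$ for the set of optimal pairs. The function $h$ may be nonconvex and may take the value $+\infty$, so closed nonconvex control sets are allowed. The *adjoint arc* of a trajectory $x$ is defined by

$$\dot y=-A^\top y+f'(x),\qquad y(1)=-g'(x(1)).\tag{3}$$

Subgradients of value functions of this kind are studied in [1, 9, 22, 23]. For smooth nonconvex integrands and surjective $T(t)$, Toan [22] proved that the Mordukhovich subdifferential $\partial V(w)$ is contained in $\{(-y(0),-T^\top y)\}$, with equality if $S$ has a locally upper Lipschitzian selection. The standing hypothesis in [22] is that $S$ is $V$-inner semicontinuous. This requires in particular that $S(w_k)\ne\emptyset$ along all sequences with $w_k\to w$ and $V(w_k)\to V(w)$. Lower semicontinuity of solution maps is studied in [17] under convexity assumptions. Without convexity a more basic question comes first: *does the problem have a solution for a typical value of its own parameter $w$?*

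Existence for every parameter is known when $h$ is convex [8], and when the state cost is linear [19] or concave [4, 7, 21]. A recent theorem of Coron, Deng and Zhang [11] assumes a Palais–Smale condition instead. Generic existence theorems such as those in [2, 3, 12, 16, 25] rely on perturbations, usually of the cost, that force minimizing sequences to converge strongly. A forcing term need not do this. Indeed, we show that typical parameters can be either solvable or unsolvable, and we give a condition that separates the two situations.

We need some notions from convex analysis [15]. For a proper lower semicontinuous superlinear function $h$ with conjugate $h^*$, let $K_0(\zeta)$ be the set of maximizers of $\langle\zeta,\cdot\rangle-h$, and let
$$K(\zeta)=\partial h^*(\zeta)=\operatorname{co}K_0(\zeta).$$
Both maps have closed graphs and are bounded on bounded sets. The *gap set* is
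$$\Gamma=\{u:\ \partial h^{**}(u)\neq\emptyset,\ h^{**}(u)<h(u)\},$$
so that $K_0(\zeta)=K(\zeta)\setminus\Gamma$. For $u\in K(\zeta)$, put
$$D(u)=\{d\in\mathbb R^m:\ u\pm\varepsilon d\in K(\zeta)\text{ for some }\varepsilon>0\}.$$
This subspace consists of the directions along which $h^{**}$ is affine near $u$, so it does not depend on $\zeta$. It is nonzero for $u\in\Gamma$.

Our standing assumptions are as follows.

**(A1)** $f,g\in C^2(\mathbb R^n)$, $c\in L^\infty$, and $h$ is proper and lower semicontinuous. For some $r\ge1$ and $C>0$, we have $f(x),g(x)\ge-C(1+|x|^r)$ and $h(u)/|u|^r\to+\infty$ as $|u|\to\infty$.

**(A2)** $A$ is Lipschitz, $B$ is a constant matrix of rank $m$, and $T$ is measurable and essentially bounded.

**(A3)** There is $c_0>0$ with $|T^\top(t)v|\ge c_0|v|$ for all $v\in\mathbb R^n$ and a.e. $t$.

Assumption (A3) is hypothesis (H3) of [22]. The criterion is:

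**(G)** For all $x\in\mathbb R^n$ and $u\in\Gamma$ there is a nonzero $d\in D(u)$ with $\langle f''(x)Bd,Bd\rangle\le0$.

A set is *residual* if it contains a countable intersection of open dense sets. Our main result is the following.

**Theorem 1.1.** *Assume* (A1)–(A3).

(a) *Suppose that* (G) *and one of the following conditions hold:*

- (i) *$f$ and $g$ are convex;*
- (ii) *$f''(x)$ is nonsingular for every $x$;*
- (iii) *$m=1$, $A$ is constant and $f$ is real analytic.*

*Then for every $w$ in a residual subset of $W$, the set $S(w)$ is nonempty, $V$ is strictly differentiable at $w$, and*
$$\partial V(w)=\{(-y(0),-T^\top y)\},\tag{4}$$
*where $y$ is the adjoint arc of any solution.*

(b) *Suppose that* (G) *fails. Then there are a convex quadratic $g$ and a piecewise $C^1$ function $c$ for which $S(w)=\emptyset$ on a nonempty open subset of $W$.*

Thus, if $f$ is convex or (ii) or (iii) holds, then (G) is *necessary and sufficient* for generic solvability for every $c$ and every convex $g\in C^2$. The criterion involves neither $A$ nor $T$. For $m=1$ it says that $h$ is convex or that $f$ is concave along the single direction $B$. Unlike the concavity condition of [7], it admits convex tracking costs that are not affine. For such costs existence can fail at particular parameters (Example 3.1).

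We do not claim that (G) is sufficient outside (i)–(iii). Also, some freedom in the lower order terms is needed in (b). For instance, if $n=m=1$, $\dot x=u+\theta$, $f=e^x$ and $c=0$, then $y$ is strictly increasing, and Lemma 2.1 below gives a solution for every $w$.

The form in (G) is the one in the generalized Legendre–Clebsch condition of Kelley and Goh [14]. Two related results are that singular trajectories of generic vector fields have minimal order [10], and that nondegenerate bang–singular–bang extremals persist under smooth perturbations [20]. Here only an additive $L^p$ term and the initial state vary, the faces of $h^{**}$ are arbitrary, and no arc structure is assumed.

Our second result shows that nonexistence can be the typical case.

**Theorem 1.2.** *Let $p=n=m=l=2$. There is a function $h:\mathbb R^2\to\mathbb R$ with quadratic growth and Lipschitz gradient such that the problem*
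$$\int_0^1\big[\tfrac12|x|^2+h(u)\big]dt\to\inf,\qquad \dot x=u+\theta,\quad x(0)=\alpha,$$
*has no solution for all $(\alpha,\theta)$ in an open dense subset of $W$. These data satisfy* (H1)–(H3) *of* [22], *but $S$ is nowhere $V$-inner semicontinuous.*

Section 2 describes relaxed solutions at a generic parameter. Theorem 1.1 is proved in Section 3 and Theorem 1.2 in Section 4.

## 2. THE RELAXED PROBLEM AT A GENERIC PARAMETER

Assume (A1)–(A3). The matrix $T^+=T^\top(TT^\top)^{-1}$ is a bounded measurable right inverse of $T$. Let $x[w,u]$ denote the solution of (2). Let $\tilde J(w,u)$ be the cost (1) with $h^{**}$ in place of $h$, and let $R(w)$ be the set of its minimizers over $u\in L^1$. The letter $C$ denotes constants that may change from line to line.

We use measurable selection theorems [6] freely. We also use Lyapunov's theorem [8] in the following form. Let $F$ be a bounded measurable compact-valued map on an interval, $u$ a measurable selection of $\operatorname{co}F$, and $\Phi$ a bounded measurable matrix function. Then $\int\Phi v=\int\Phi u$ for some measurable selection $v$ of $F$.

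For a differentiable function $\phi$, put $\Delta_\phi(x,\xi)=\phi(x+\xi)-\phi(x)-\langle\phi'(x),\xi\rangle$. Let $u$ have finite relaxed cost, state $x$ and adjoint arc $y$, and set $\sigma=B^\top y-c$. With $\xi=x[w,v]-x$, integration of $\frac d{dt}\langle y,\xi\rangle$ gives

$$\begin{aligned}\tilde J(w,v)-\tilde J(w,u)={}&\Delta_g(x(1),\xi(1))+\int_0^1\Delta_f(x,\xi)\,dt\\&+\int_0^1\big[h^{**}(v)-h^{**}(u)-\langle\sigma,v-u\rangle\big]dt.\end{aligned}\tag{5}$$

The first lemma collects standard facts about relaxation.

**Lemma 2.1.** (a) *The set $R(w)$ is nonempty, and each $u\in R(w)$ satisfies $u(t)\in K(\sigma(t))$ a.e. The sets $R(w)$ are uniformly bounded in $L^\infty$ when $|\alpha|+\|\theta\|_1$ is bounded.*

(b) *If $w_k\to w$, $u_k\in R(w_k)$ and $u_k\rightharpoonup u$ in $L^2$, then $u\in R(w)$, and the states and adjoint arcs converge uniformly.*

(c) *We have $V(w)=\min\tilde J(w,\cdot)$. The optimal controls of* (1)–(2) *are exactly those $u\in R(w)$ with $u(t)\notin\Gamma$ a.e.*

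*Proof.* For each $M$ there is $C_M$ with $h^{**}\ge M|\cdot|^r-C_M$. Also $\|x\|_\infty\le C(|\alpha|+\|\theta\|_1+\|u\|_1)$. Hence, when $|\alpha|+\|\theta\|_1$ is bounded,
$$\tilde J(w,u)\ge\tfrac12\int_0^1h^{**}(u)\,dt-C.\tag{6}$$
Sublevel sets are therefore relatively weakly compact in $L^1$. Weak convergence of controls implies uniform convergence of states, and $\int h^{**}$ is weakly lower semicontinuous. This gives existence and (b).

Apply (5) to $u+s(v-u)$, where $v$ is a measurable selection of $K(\sigma)$. Using the convexity of $h^{**}$ and letting $s\downarrow0$, we obtain $u(t)\in K(\sigma(t))$ a.e. Now (6) bounds $x$, hence $y$ and $\sigma$, and hence $u$.

By Lyapunov's theorem on fine partitions, each $u\in R(w)$ is a weak limit of selections $v_k$ of $K_0(\sigma)$. Since $h(v_k)=\langle\sigma,v_k\rangle-h^*(\sigma)$, their costs tend to $\tilde J(w,u)$. This proves (c). ∎

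The next proof adapts Fort's category argument [13].

**Lemma 2.2.** *There is a residual set $W_0\subset W$ such that for all $w\in W_0$ and $u\in R(w)$,*
$$\operatorname{dist}_{L^2}(u,R(\hat w))\to0\quad\text{as }\hat w\to w.\tag{7}$$
*At each $w\in W_0$ the function $V$ is strictly differentiable, and* (4) *holds with the adjoint arc of any $u\in R(w)$.*

*Proof.* Let $\mathcal B_i$ enumerate the closed balls of $L^2$ with rational radii and centers in a countable dense set. By Lemma 2.1(b), the sets $X_i=\{w:R(w)\cap\mathcal B_i\neq\emptyset\}$ are closed. Let $W_0$ be the complement of the union of their boundaries. If $w\in W_0$ and $u\in R(w)\cap\mathcal B_i$, then $w$ is interior to $X_i$. This proves (7).

The derivative of $\tilde J(\cdot,u)$ at $w$ is $w^*=(-y(0),-T^\top y)$, and it depends continuously on $(w,u)\in W\times L^2$. Given $w_k,\hat w_k\to w$, choose $u_k\in R(w_k)$ with $u_k\to u$. The mean value theorem gives
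$$V(\hat w_k)-V(w_k)\le\tilde J(\hat w_k,u_k)-\tilde J(w_k,u_k)=\langle w^*,\hat w_k-w_k\rangle+o(\|\hat w_k-w_k\|).$$
Exchanging the two sequences proves strict differentiability. The Mordukhovich subdifferential then reduces to the derivative [18]. ∎

Property (7) is the relaxed form of the inner semicontinuity assumed in [22]. It strongly restricts the faces that a solution can visit. Put
$$N=\bigcap_{x\in\mathbb R^n}\ker f''(x).$$

**Theorem 2.3.** *Let $w\in W_0$.*

(a) *If $f$ and $g$ are convex, then some $u\in R(w)$ satisfies $BD(u(t))\cap N=\{0\}$ a.e.*

(b) *Without any convexity assumption, every $u\in R(w)$, with state $x$, satisfies for a.e. $t$*
$$d\in D(u(t)),\ \ \langle f''(x(t))Bd,Bd\rangle\le0\quad\Longrightarrow\quad f''(x(t))Bd=0.$$

For (b) we need oscillations along a direction that is only measurable. We call the intervals $[(j-1)/k,j/k]$, $1\le j\le k$, *cells*.

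**Lemma 2.4.** *Let $b\in L^\infty([0,1],\mathbb R^n)$. There are $\kappa>0$ and measurable functions $\rho_k,\psi_k:[0,1]\to[-1,1]$ with the following properties. The function $\Xi_k(t)=\int_0^t\rho_kb$ vanishes at the endpoints of each cell and has zero mean on it. The mean of $\psi_k^2$ on each cell is at least $\kappa$. Finally, $\|k\Xi_k-\psi_kb\|_2\to0$.*

*Proof.* Split each cell into $2n+1$ equal intervals and take $\rho_k$ constant on each. The requirements on $\Xi_k$ amount to $2n$ homogeneous linear equations per cell. Choose a solution with $\max|\rho_k|=1$ on every cell.

On the $j$th cell put $\psi_k(t)=k\int_{(j-1)/k}^t\rho_k$. Equivalence of norms on $\mathbb R^{2n+1}$ gives $\kappa$. If $b_k$ is the cellwise mean of $b$, then
$$k\Xi_k(t)-\psi_k(t)b_k(t)=k\int_{(j-1)/k}^t\rho_k(b-b_k).$$
Hence $\|k\Xi_k-\psi_kb\|_2\le2\|b-b_k\|_2\to0$. ∎

*Proof of Theorem 2.3.* (a) The set $R(w)$ is compact and metrizable in the weak topology of $L^2$. The norm is lower semicontinuous on it, so it has a point of continuity $u$. Every sequence in $R(w)$ that converges weakly to $u$ therefore converges in norm. Let $x$ and $y$ be the state and adjoint arc of $u$.

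Suppose the assertion fails for $u$. Then there is a nonzero $d\in L^\infty$ with $Bd\in N$ and $u\pm d\in K(\sigma)$ a.e. Let $\rho_k$ be the Rademacher functions, and put
$$e_k(t)=-\int_t^1\rho_kBd,\qquad \omega_k=(e_k(0),-T^+Ae_k)\in W.$$
Then $e_k\to0$ uniformly, $\omega_k\to0$ in norm, and $x[w\pm\omega_k,u\pm\rho_kd]=x\pm e_k$.

Since $e_k(t)\in N$ and $e_k(1)=0$, both of these trajectories have the adjoint arc $y$. By (5) and convexity, $u\pm\rho_kd\in R(w\pm\omega_k)$. Every term of $\tilde J$ is affine on the segment joining the two pairs, so
$$V(w+\omega_k)+V(w-\omega_k)=2V(w).$$

By (7) there are $u_k\in R(w-\omega_k)$ with $u_k\to u$ in $L^2$. Since $\tilde J$ is jointly convex, the last identity shows that
$$v_k=\tfrac12(u+\rho_kd)+\tfrac12u_k\in R(w).$$
But $v_k\rightharpoonup u$ and $\|v_k-u\|_2\to\frac12\|d\|_2>0$, a contradiction.

(b) Put $H(t)=f''(x(t))$. Choose a measurable $d$ such that $d(t)$ maximizes $|H(t)Bd|$ subject to $u(t)\pm d\in K(\sigma(t))$ and $\langle H(t)Bd,Bd\rangle\le0$. With $b=Bd$, we must show that $Hb=0$ a.e.

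Apply Lemma 2.4. Let $H_k$ be the cellwise mean of $H$, and put
$$e_k=-H_k\Xi_k,\qquad E_k(t)=\int_0^te_k.$$
Both functions vanish at the endpoints of all cells. The $e_k$ are uniformly Lipschitz, $\|e_k\|_\infty\le C/k$, and $\|E_k\|_\infty\le C/k^2$. For $0<\lambda<1$ put
$$w_k=w+\lambda\big(0,T^+(\dot e_k-Ae_k)\big).$$
Then $\|w_k-w\|\le C\lambda$, and $x[w_k,v]=x[w,v]+\lambda e_k$ for every $v$. By (7) we can choose $u_k\in R(w_k)$ with $\sup_k\|u_k-u\|_2\to0$ as $\lambda\to0$. Optimality of $u_k$ and $u$ gives
$$\tilde J(w_k,u_k)-\tilde J(w,u_k)\le\tilde J(w_k,u+\rho_kd)-\tilde J(w,u).$$
Subtract $\lambda\int\langle f'(x),e_k\rangle$ from both sides, and write the result as $L_k\le M_k$.

Let $x_k=x[w,u_k]$. Integration by parts yields
$$\begin{aligned}L_k&=\int_0^1\Delta_f(x_k,\lambda e_k)\,dt-\lambda\int_0^1\langle f''(x_k)\dot x_k-H\dot x,E_k\rangle\,dt\\&\ge-Ck^{-2}\lambda\big(\lambda+\varepsilon(\lambda)\big),\end{aligned}\tag{8}$$
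where $\varepsilon(\lambda)=\sup_k\|f''(x_k)\dot x_k-H\dot x\|_1\to0$ as $\lambda\to0$.

Next let $\xi_k=x[w,u+\rho_kd]-x$. Since $A$ is Lipschitz and $\Xi_k$ has zero mean on cells, $\int_0^tA\Xi_k=O(k^{-2})$. Gronwall's inequality gives $\|\xi_k-\Xi_k\|_\infty=O(k^{-2})$. By (5),
$$\begin{aligned}M_k&=\Delta_g(x(1),\xi_k(1))+\int_0^1\Delta_f(x,\xi_k+\lambda e_k)\,dt\\&=\tfrac12\int_0^1\langle H(\Xi_k+\lambda e_k),\Xi_k+\lambda e_k\rangle\,dt+o(k^{-2}).\end{aligned}$$
Lemma 2.4 now shows that, as $k\to\infty$,
$$\begin{aligned}k^2M_k&\le\int_0^1\psi_k^2\big(\tfrac12\langle Hb,b\rangle-\lambda|Hb|^2\big)dt+C\lambda^2+o(1)\\&\le-\lambda\kappa\|Hb\|_2^2+C\lambda^2+o(1).\end{aligned}$$
The last step uses the $L^1$ convergence of the cellwise means of $|Hb|^2$. Together with (8), this gives $\kappa\|Hb\|_2^2\le C(\lambda+\varepsilon(\lambda))$. Letting $\lambda\to0$ finishes the proof. ∎

## 3. PROOF OF THE MAIN RESULT

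The existence part needs two more lemmas.

**Lemma 3.1.** *Let $f$ be convex and let $F\neq\{0\}$ be a subspace of $\mathbb R^n$. If $f''(x)$ is not positive definite on $F$ for any $x$, then $F\cap N\neq\{0\}$.*

*Proof.* Put $\phi=f|_F$. Every point is critical for the $C^1$ map $\phi':F\to F$, so its range is a null set by Sard's theorem. This range contains the interior of the convex set $\operatorname{dom}\phi^*$. Hence $\operatorname{dom}\phi^*$ lies in a hyperplane $\{\langle\cdot,b\rangle=\beta\}$ with $0\ne b\in F$, and $f(sb)=f(0)+s\beta$ for all real $s$.

The inequality $f(sb)\ge f(x)+\langle f'(x),sb-x\rangle$ now forces $\langle f'(x),b\rangle=\beta$ for every $x\in\mathbb R^n$. Thus $b\in N$. ∎

**Lemma 3.2.** *Let $\gamma:[0,1]\to\mathbb R$ be measurable. A residual set of $\theta\in L^p$ has the following property. For all $\nu\in W^{1,p}([0,1],\mathbb R^n)$ and $\beta\in W^{1,p}([0,1],\mathbb R)$, we have $\nu=0$ a.e. on the set where $\langle\nu,T\theta\rangle=\beta+\gamma$.*

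*Proof.* For $M\in\mathbb N$, let $X_M$ consist of those $\theta$ for which there are $\nu,\beta$ of norm at most $M$ such that
$$\{t:\ |\nu|\ge1/M,\ \langle\nu,T\theta\rangle=\beta+\gamma\}$$
has measure at least $1/M$. It suffices to show that $X_M$ is closed and has empty interior.

If $\theta_k\in X_M$ and $\theta_k\to\theta$, pass to a subsequence along which $\theta_k$ converges a.e. and the corresponding $\nu_k,\beta_k$ converge uniformly. The upper limit of the associated sets has measure at least $1/M$. Hence $\theta\in X_M$.

Let $Y:\mathbb R\to\mathbb R^n$ be measurable and $1$-periodic, with values uniformly distributed on the unit ball. If $\theta$ is interior to $X_M$, there is $\lambda>0$ with $\theta+\lambda T^+Y(k\,\cdot)\in X_M$ for all $k$. Along a subsequence, the corresponding $\nu_k,\beta_k$ converge uniformly to some $\nu,\beta$. For each $\varepsilon>0$, the set where
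$$|\nu(t)|\ge\frac1{2M},\qquad\big|\langle\nu(t),T(t)\theta(t)+\lambda Y(kt)\rangle-\beta(t)-\gamma(t)\big|\le\varepsilon$$
then has measure at least $1/(2M)$ for large $k$. These inequalities confine $Y(kt)$ to a slab of width at most $4M\varepsilon/\lambda$, which depends on $t$ but not on $k$. By periodic averaging, the upper limit of the measures is at most $CM\varepsilon/\lambda$. This is a contradiction for small $\varepsilon$. ∎

### Proof of Theorem 1.1(a)

By Lemmas 2.1 and 2.2, it suffices to find, for a residual set of $w$, a control $u\in R(w)$ that avoids $\Gamma$ a.e.

In case (i), condition (G) and Lemma 3.1 give $BD(u)\cap N\ne\{0\}$ for every $u\in\Gamma$. So the control from Theorem 2.3(a) avoids $\Gamma$. In case (ii), $f''(x)B$ is injective. By (G) and Theorem 2.3(b), every $u\in R(w)$ avoids $\Gamma$ when $w\in W_0$.

Consider case (iii), and write $B=b\in\mathbb R^n$. We may assume $\Gamma\neq\emptyset$, so (G) says that $f$ is concave along $b$. Put $b_j=(-A)^jb$ and $\mathcal R=\operatorname{span}\{b_j:j\ge0\}$.

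Suppose first that $\mathcal R\subset N$. Given $u\in R(w)$, Lyapunov's theorem provides a selection $v$ of $K_0(\sigma)$ with the same terminal state. The two states differ by a function with values in $\mathcal R$, so (5) gives $v\in R(w)$.

Suppose now that $\mathcal R\not\subset N$. By analyticity, for each $x$ there is a least $\ell(x)\ge2$ such that $f^{(\ell(x))}(x)(a,\cdot,\dots,\cdot)\neq0$ for some $a\in\mathcal R$.

Set $\gamma_0=c$. Let $\gamma_{j+1}$ be the approximate derivative of $\gamma_j$ where it exists, and $0$ elsewhere. These functions are measurable. If $\gamma_j$ agrees a.e. on a measurable set with an absolutely continuous function, then $\gamma_{j+1}$ agrees a.e. on that set with its derivative.

Take $w\in W_0$ such that $\theta$ has the property of Lemma 3.2 for $\gamma=0$ and for every $\gamma_j$. Such $w$ form a residual set. Let $u\in R(w)$, and suppose that $u(t)\in\Gamma$ on a set of positive measure. Only countably many of the intervals $K(\zeta)$ are nondegenerate. Hence there are $\zeta$, $\ell$, $\varepsilon>0$ and a set $E$ of positive measure such that
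$$\sigma(t)=\zeta,\qquad u(t)\pm\varepsilon\in K(\zeta),\qquad\ell(x(t))=\ell\qquad(t\in E).$$

*Step 1: $\ell\ge3$.* Put $H=f''(x)$ and
$$\phi_j=\tfrac d{dt}\langle y,b_j\rangle=\langle y,b_{j+1}\rangle+\langle f'(x),b_j\rangle.$$
These functions belong to $W^{1,p}$. By Theorem 2.3(b), $Hb=0$ a.e. on $E$. Therefore
$$\dot\phi_j=\phi_{j+1}+\langle Hb_j,Ax+T\theta\rangle\quad\text{a.e. on }E.$$
Since $c=\langle y,b\rangle-\zeta$ on $E$, we have $\gamma_1=\phi_0$ a.e. there. If $\gamma_{j+1}=\phi_j$ a.e. on $E$, then $\gamma_{j+2}=\dot\phi_j$ a.e. on $E$. Lemma 3.2 gives $Hb_j=0$, and hence $\gamma_{j+2}=\phi_{j+1}$, a.e. on $E$. By induction, $H\mathcal R=\{0\}$ a.e. on $E$.

*Step 2: $\ell$ is even and $\mu(t):=f^{(\ell)}(x(t))(b,\dots,b)<0$ a.e. on $E$.* Fix a basis of $\mathcal R$ that contains $b$, and extend it to a basis of $\mathbb R^n$. Consider the finitely many functions
$$\phi=f^{(\ell-1)}(\cdot)(a,v_1,\dots,v_{\ell-2}),$$
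where $a\in\mathcal R$ and the $v_i$ are basis vectors. By Step 1, $\phi(x(t))=0$ on $E$. Thus $\langle\phi'(x),Ax+bu+T\theta\rangle=0$ a.e. on $E$. By Lemma 3.2 with $\gamma=0$, for a.e. $t\in E$,
$$\phi'(x(t))\ne0\quad\Longrightarrow\quad\langle\phi'(x(t)),b\rangle\neq0.$$
So a nonzero value of the symmetric form $f^{(\ell)}(x(t))$ on basis vectors stays nonzero when one argument is replaced by $b$, provided another argument lies in $\mathcal R$. Replacing the arguments one at a time gives $\mu(t)\neq0$.

The derivatives of $f$ along $b$ of orders $2,\dots,\ell-1$ vanish at $x(t)$. Concavity along $b$ now gives the claim.

*Step 3: $u$ is not optimal.* Choose a density point $t_0\in E\cap(0,1)$ at which $x$ is differentiable and $\mu(t_0)<0$. Split $I=[t_0,t_0+\delta]$ into $n+1$ equal parts. Choose $\rho$ constant on each part, with
$$\max|\rho|=\varepsilon,\qquad\int_{I\cap E}\rho(t)e^{-tA}b\,dt=0.$$
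Let $v=u+\rho\mathbf 1_{I\cap E}$ and $\xi=x[w,v]-x$. Then $\xi$ takes values in $\mathcal R$ and vanishes outside $I$. Uniformly on $I$, as $\delta\to0$, we have $\xi(t)=b\int_{t_0}^t\rho+o(\delta)$.

Each $t\in I$ is within $o(\delta)$ of some $t'\in I\cap E$, and differentiability at $t_0$ gives $x(t)-x(t')=o(\delta)$. In the identity
$$\Delta_f(x,\xi)=\int_0^1(1-s)f''(x+s\xi)(\xi,\xi)\,ds,$$
expand $f''$ about $x(t')$. Derivatives of $f$ of order less than $\ell$ contribute nothing, because $\xi\in\mathcal R$. Hence
$$\Delta_f(x(t),\xi(t))=\frac{\mu(t_0)}{\ell!}\Big(\int_{t_0}^t\rho\Big)^\ell+o(\delta^\ell).$$
By equivalence of norms, $\int_I(\int_{t_0}^t\rho)^\ell dt$ is at least a fixed positive multiple of $\delta^{\ell+1}$. So (5) gives $\tilde J(w,v)<\tilde J(w,u)$ for small $\delta$, a contradiction. ∎

For the nonexistence part we must show that nearby optimal controls cannot oscillate. The next lemma is a version of the monotonicity estimate of Brezis [5]. The one after it is an extreme point argument of the kind used by Visintin [24].

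**Lemma 3.3.** *Let $\psi$ be a finite convex function on a Euclidean space, $G$ a matrix and $I$ a compact interval. Let $s_k\in W^{2,1}(I)$ be uniformly bounded in the supremum norm, let $v_k$ be measurable selections of $\partial\psi(s_k)$, and let $\lambda_k>0$. If*
$$\lambda_k\|\dot s_k\|_\infty\to0\quad\text{and}\quad\|\lambda_k\ddot s_k-Gv_k\|_1\to0,$$
*then $\limsup_k\int_I\langle Gv_k,v_k\rangle\,dt\le0$.*

*Proof.* Let $0\le\phi\le1$ be smooth and supported in the interior of $I$. By convexity,
$$\begin{aligned}&\langle v_k(t),s_k(t+\delta)+s_k(t-\delta)-2s_k(t)\rangle\\&\qquad\le\psi(s_k(t+\delta))+\psi(s_k(t-\delta))-2\psi(s_k(t)).\end{aligned}$$
Multiply by $\phi/\delta^2$, integrate, and let $\delta\to0$. Since $\psi$ is locally Lipschitz,
$$\int_I\phi\langle v_k,\ddot s_k\rangle\le\int_I\ddot\phi\,\psi(s_k)\le C\|\dot\phi\|_1\|\dot s_k\|_\infty.$$
The $v_k$ are uniformly bounded, so $\limsup\int\phi\langle Gv_k,v_k\rangle\le0$. Now let $\phi$ increase to $1$. ∎

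**Lemma 3.4.** *Let $s_k\to\zeta$ uniformly on $[0,1]$, and let $U_k$ be measurable selections of $K(s_k)$ with $\int_0^1U_k\to u_0$. Then $\operatorname{dist}(U_k-u_0,D(u_0))\to0$ in $L^2$.*

*Proof.* The $U_k$ are uniformly bounded. Any weak limit of their distributions is supported in $K(\zeta)$ and has barycenter $u_0$. A barycenter lies in the relative interior of the convex hull of the support. So the support is contained in $u_0+D(u_0)$. ∎

### Proof of Theorem 1.1(b)

Choose $x_0$, $\zeta$ and $u_0\in K(\zeta)\setminus K_0(\zeta)$ such that $G=B^\top f''(x_0)B$ is positive definite on $D(u_0)$. We construct data that force every relaxed optimal control to be close to $u_0$ in mean square on a short final interval $[t_\tau,1]$, where $t_\tau=1-\tau$.

*Step 1: steering the minimizers to $x_0$.* Write $x^u=x[0,u]$ and $\chi_0(z)=\sqrt{1+|z|^2}$. Let $z_0$ be the terminal state of a minimizer of
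$$\int_0^1[f(x^u)+h^{**}(u)]dt-\chi_0(x^u(1)).\tag{9}$$
Let $\chi$ be the average of $\chi_0$ and its tangent affine function at $z_0$. Then $\chi''$ is positive definite, and $\chi\le\chi_0$ with equality only at $z_0$. Hence, when $\chi_0$ is replaced by $\chi$ in (9), every minimizer ends at $z_0$.

Let $e_\tau$ vanish on $[0,1-2\tau]$ and run affinely from $0$ to $x_0-z_0$ on $[1-2\tau,t_\tau]$. Let $v_\tau$ minimize
$$\int_0^{t_\tau}[f(x^u+e_\tau)+h^{**}(u)]dt-\chi(x^u(t_\tau)),\tag{10}$$
and extend it by $u_0$ on $[t_\tau,1]$. As in (6), these controls form a relatively weakly compact subset of $L^1$. By lower semicontinuity and comparison with a fixed minimizer, each weak limit as $\tau\to0$ minimizes (9) with $\chi$ in place of $\chi_0$. Therefore
$$z_\tau:=x^{v_\tau}(t_\tau)\to z_0,\qquad a_\tau:=z_\tau+x_0-z_0\to x_0.$$

*Step 2: the data.* On $[t_\tau,1]$ let $q_\tau$ solve $\dot q=-A^\top q+f'(a_\tau)$ with $q(t_\tau)=\chi'(z_\tau)$. Define $w_\tau=(0,\theta_\tau)$, $c_\tau$ and $g_\tau$ by
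$$(\theta_\tau,c_\tau)=\begin{cases}\big(T^+(\dot e_\tau-Ae_\tau),\ 0\big)&\text{on }[0,t_\tau),\\ \big(-T^+(Aa_\tau+Bu_0),\ B^\top q_\tau-\zeta\big)&\text{on }[t_\tau,1],\end{cases}$$
$$g_\tau(x)=|x-a_\tau|^2-\langle q_\tau(1),x\rangle.$$
From now on $R$ and $S$ refer to the costs $c_\tau$ and $g_\tau$. The state $x[w_\tau,v_\tau]$ equals $a_\tau$ on $[t_\tau,1]$.

The norms $\|\theta_\tau\|_1$ and $\|c_\tau\|_\infty$ and the coefficients of $g_\tau$ are bounded. So the proof of Lemma 2.1(a) bounds all controls in $R(w_\tau)$ and their states, uniformly in $\tau$.

*Step 3: relaxed solutions at $w_\tau$.* Take any $u_\tau\in R(w_\tau)$, with state $x$ and adjoint arc $y$. On $[t_\tau,1]$ put $\xi=x-a_\tau$ and $\eta=y-q_\tau$. Norms of $\xi$ and $\eta$ are taken on this interval. We have $\sigma=\zeta+B^\top\eta$, $\eta(1)=-2\xi(1)$, and
$$\dot\xi=A\xi+B(u_\tau-u_0),\qquad\dot\eta=-A^\top\eta+f'(a_\tau+\xi)-f'(a_\tau).\tag{11}$$

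Compare $u_\tau$ with $v_\tau$, using the minimality of $v_\tau$ in (10) and the inclusion $\zeta\in\partial h^{**}(u_0)$. The linear terms cancel by integration of $\frac d{dt}\langle q_\tau,\xi\rangle$, and we obtain
$$\Delta_\chi(z_\tau,\xi(t_\tau))+|\xi(1)|^2+\int_{t_\tau}^1\Delta_f(a_\tau,\xi)\,dt\le0.\tag{12}$$
The function $\chi$ is strongly convex on bounded sets, and $\|\xi\|_\infty\le|\xi(1)|+C\tau$. Hence (12) gives $|\xi(t_\tau)|^2+|\xi(1)|^2\le C\tau(|\xi(1)|^2+\tau^2)$. With (11), it follows that
$$|\xi(t_\tau)|+|\xi(1)|=O(\tau^{3/2}),\qquad\|\xi\|_\infty=O(\tau),\qquad\|\eta\|_\infty=O(\tau^{3/2}).$$

For $s\in[0,1]$ put $U_\tau(s)=u_\tau(t_\tau+\tau s)$ and $X_\tau(s)=\xi(t_\tau+\tau s)/\tau$. Uniformly in $s$,
$$X_\tau(s)=B\int_0^s(U_\tau-u_0)+o(1).$$
Since $X_\tau(1)\to0$ and $B$ is injective, $\int_0^1U_\tau\to u_0$. By Lemma 3.4, the distance from $X_\tau$ to $BD(u_0)$ tends to zero uniformly. On the other hand, (12) gives
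$$\limsup_{\tau\to0}\int_0^1\langle f''(x_0)X_\tau,X_\tau\rangle\,ds\le0.$$
So $X_\tau\to0$ in $L^2$, and also uniformly because the $X_\tau$ are uniformly Lipschitz. For every choice of the $u_\tau$, therefore,
$$\|\xi\|_\infty+\|\eta\|_\infty=o(\tau).\tag{13}$$

*Step 4: nearby parameters.* We claim that for small $\tau$ the map $S$ is empty near $w_\tau$. Otherwise, along a sequence $\tau\to0$, each $w_\tau$ is a limit of solvable parameters. By Lemma 2.1 we can then choose a parameter $(\hat\alpha,\hat\theta)$ with $\|T(\hat\theta-\theta_\tau)\|_1\le\tau^2$ and an optimal control $\hat u_\tau$ for it, whose state and adjoint arc are within $\tau^2$ of those of some $u_\tau\in R(w_\tau)$.

The corresponding $\hat\xi$ and $\hat\eta$ satisfy (13). They also satisfy (11), with the extra term $T(\hat\theta-\theta_\tau)$ in the first equation. Put
$$\hat U_\tau(s)=\hat u_\tau(t_\tau+\tau s),\qquad \Sigma_\tau(s)=\zeta+B^\top\hat\eta(t_\tau+\tau s).$$
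Then $\Sigma_\tau\to\zeta$ uniformly and $\hat U_\tau\in K_0(\Sigma_\tau)$ a.e. The first equation gives $\int_0^1\hat U_\tau\to u_0$. The second gives $\tau^{-2}\|\dot\Sigma_\tau\|_\infty\to0$. Differentiating it, and using that $A$ is Lipschitz, we get
$$\|\tau^{-2}\ddot\Sigma_\tau-G(\hat U_\tau-u_0)\|_1\to0.$$

Apply Lemma 3.3 with $\psi=h^*-\langle u_0,\cdot\rangle$, and then Lemma 3.4. Since $G$ is positive definite on $D(u_0)$, we obtain $\hat U_\tau\to u_0$ in $L^2$. The graph of $K_0$ is closed, so $u_0\in K_0(\zeta)$. This contradiction completes the proof. ∎

In the next example the dichotomy holds with $g$ and $c$ fixed.

**Example 3.1.** Let $Q$ be symmetric and positive semidefinite, and minimize
$$\int_0^1\big[\tfrac12\langle Qx,x\rangle+(|u|^2-1)^2\big]dt$$
subject to (2), under (A2)–(A3). *Solutions exist for a residual set of parameters if and only if $B^\top QB$ is singular.*

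Here $\Gamma$ is the open unit ball and $D(u)=\mathbb R^m$ on it. So sufficiency follows from Theorem 1.1(a)(i).

Suppose that $G=B^\top QB$ is positive definite. A relaxed solution at $w=0$ has $Qx\equiv0$, hence $Gu=-B^\top QAx$. Gronwall's inequality then gives $R(0)=\{0\}$. If $w_k\to0$ had optimal controls $u_k$, their states and adjoint arcs would tend to zero uniformly. Lemma 3.3 with $\psi=h^*$ and $s_k=B^\top y_k$ would give $u_k\to0$ in $L^2$. This is impossible, because $|u_k|\ge1$ a.e.

In particular, take $\dot x_1=x_2+\theta_1$ and $\dot x_2=u+\theta_2$. Neither of the state costs $x_1^2$ and $x_2^2$ admits a solution at $w=0$. With the first, a generic parameter is solvable. With the second, no parameter near $0$ is solvable.

## 4. A PROBLEM WITH NO SOLUTION FOR MOST PARAMETERS

*Proof of Theorem 1.2.* *Step 1: the cost.* Enumerate without repetition the lines through two rational points of the plane as
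$$\Lambda_j=\{\zeta:\lambda_j(\zeta)=0\},\qquad\lambda_j(\zeta)=\langle a_j,\zeta\rangle-\beta_j,\quad|a_j|=1.$$
Put
$$\varphi(\zeta)=\tfrac12|\zeta|^2+\sum_{j\ge1}2^{-j}\big(|\lambda_j(\zeta)|-|\beta_j|\big),\qquad\varphi_j=\varphi-2^{-j}|\lambda_j|.$$
The conjugate $\varphi^*$ has quadratic growth and a Lipschitz gradient. Let $\Omega_j$ be the interior of $\{u:\nabla\varphi^*(u)\in\Lambda_j\}$, and let $\Omega=\bigcup_j\Omega_j$. Choose a bounded smooth $\omega\ge0$, with bounded first and second derivatives, that is positive exactly on $\Omega$. Set $h=\varphi^*+\omega$.

On $\Omega_j$ the function $\varphi^*$ is locally affine along $a_j$. Hence no extreme point of any set $\partial\varphi(\zeta)$ lies in $\Omega$. It follows that $h^*=\varphi$, $h^{**}=\varphi^*$ and $\Gamma=\Omega$.

If $\zeta\in\Lambda_j$ lies on no other line $\Lambda_i$, then the convex function $\varphi_j$ is differentiable at $\zeta$, and
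$$\nabla\varphi_j(\zeta)\in\Omega_j.\tag{14}$$
Otherwise there would be $u_k\to\nabla\varphi_j(\zeta)$ with $\zeta_k=\nabla\varphi^*(u_k)\notin\Lambda_j$. Then $\zeta_k\to\zeta$ and $u_k\in\partial\varphi_j(\zeta_k)\pm2^{-j}a_j$, which contradicts the convergence of $u_k$.

*Step 2: a dense family of parameters.* For this problem the optimality conditions read
$$\ddot y=u+\theta,\qquad u\in\partial\varphi(y),\qquad\dot y(0)=\alpha,\qquad y(1)=0.$$
By (5) and strict convexity of the state cost, they characterize the unique element of $R(w)$.

Fix $w$, with its pair $(y,u)$, and a small $\delta>0$. Replace $y$ on $[0,\delta]$ by its tangent line at $\delta$. Then add a small affine function multiplied by a smooth cutoff that equals $1$ on $[0,\delta]$ and vanishes on $[2\delta,1]$. We can do this so that the resulting function $\hat y$ is affine and nonconstant on $[0,\delta]$ with rational coefficients, and $\hat y\to y$ in $W^{2,2}$ as $\delta\to0$.

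On $[0,\delta]$, the curve $\hat y$ runs along some $\Lambda_j$ and meets the other lines at only countably many times. Define $\hat u=\nabla\varphi_j(\hat y)$ a.e. on $[0,\delta]$. Let $\hat u$ be a measurable selection of $\partial\varphi(\hat y)$ on $[\delta,2\delta]$, and let $\hat u=u$ on $[2\delta,1]$. Put $\hat w=(\dot{\hat y}(0),\ddot{\hat y}-\hat u)$. Then $R(\hat w)=\{\hat u\}$, and $\hat w\to w$ as $\delta\to0$.

*Step 3: $S$ is empty near $\hat w$.* Suppose that $w_k=(\alpha_k,\theta_k)\to\hat w$ have optimal controls $u_k$. By Lemma 2.1, their adjoint arcs $y_k$ converge to $\hat y$ in $C^1$, since $\dot y_k$ is the state. Put $s_k=\lambda_j(y_k)$ and $\psi=2^{-j}|\cdot|$. By the sum rule there is a measurable decomposition
$$u_k=z_k+v_ka_j,\qquad z_k\in\partial\varphi_j(y_k),\quad v_k\in\partial\psi(s_k).$$
On $[0,\delta]$ we have $s_k\to0$ in $C^1$, $z_k\to\hat u$ boundedly a.e., and $\theta_k\to-\hat u$ in $L^2$. Hence
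$$\ddot s_k-v_k=\langle a_j,z_k+\theta_k\rangle\to0\quad\text{in }L^1(0,\delta).$$
Lemma 3.3 gives $v_k\to0$, so $u_k\to\hat u$ in $L^2(0,\delta)$. By (14), $\hat u$ lies a.e. on this interval in the open set $\Omega=\Gamma$, which every $u_k$ avoids a.e. This is a contradiction.

Thus the interior of $\{w:S(w)=\emptyset\}$ is dense. The function $V$ is convex and locally bounded, hence continuous. So every $w$ is the limit of a sequence with $V(w_k)\to V(w)$ and $S(w_k)=\emptyset$, and $V$-inner semicontinuity fails everywhere.

Finally, the integrand is $C^1$, has quadratic growth, and has a gradient of linear growth, while $A=0$ and $B=T=I$. So (H1)–(H3) of [22] hold. ∎
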